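# Abstract isomorphisms and reducts of fuzzy contexts: Formal concept analysis vs. rough set theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every complete residuated lattice $L$, a finite subcontext of an $L$-context is shown to be a reduct in formal concept analysis as soon as the two concept $L$-lattices are isomorphic, canonically or not. A graded version holds with an exponent quadratic in the size of the subcontext, and no smaller order works for all $L$. In rough set theory an isomorphism need not suffice. We determine when it does for $L$ totally ordered or divisible. For a continuous t-norm, this happens exactly when there is no product component.

## 1. Introduction

Let $L$ be a complete residuated lattice. To an $L$-context $(X,Y,\varphi)$, formal concept analysis (FCA) and rough set theory (RST) attach the formal concept $L$-lattice $\mathcal M\varphi$ and the property oriented concept $L$-lattice $\mathcal K\varphi$, respectively [2, 8]. Reduction seeks subsets $X'\subseteq X$ and $Y'\subseteq Y$ such that the restriction $\varphi'$ of $\varphi$ to $X'\times Y'$ has the same concept $L$-lattice as $\varphi$.

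Shen–Tao–Zhang [12], for FCA, and Chen–Liu–Shen–Tang [6], for RST, call such a subcontext a *reduct* when a specific comparison map
$$\mathcal M\varphi'\to\mathcal M\varphi\qquad(\text{resp. }\mathcal K\varphi'\to\mathcal K\varphi)$$
is an isomorphism. Their reason for not accepting an arbitrary isomorphism is illustrated by [6, Example 1.1]: restricting $(\mathbb Q,\mathbb Q,\le)$ to $\mathbb Q\cap[0,1]$ loses information but preserves the concept lattice up to isomorphism. That example is infinite, whereas data tables are finite. So we ask:

> If a *finite* subcontext has a concept $L$-lattice isomorphic to that of the whole context, must it be a reduct?

For finite $L$ the answer is yes by counting, as the comparison maps are injective. For infinite $L$ a finite table may have infinitely many concepts, and the answer can be negative:

**Example 1.1.** Let $L=[0,1]$ carry the product t-norm. Take one property $\star$ and two objects, with $\varphi(x_0,\star)=1$ and $\varphi(x_1,\star)=1/2$, and delete $x_0$. Both
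$$\mathcal K\varphi=\{(c,\min\{1,2c\})\mid c\in L\}\quad\text{and}\quad\mathcal K\varphi'=L^{\{x_1\}}$$
are isomorphic to $L$. However, the comparison map $b\mapsto(b/2,b)$ is not surjective.

We prove the following results.

- In FCA the answer is affirmative for every $L$ (Theorem 3.4). More strongly, if $|X'|,|Y'|\le n$ and some map $\mathcal M\varphi\to\mathcal M\varphi'$ is isometric to degree $\varepsilon$, then the subcontext is a reduct to degree $\varepsilon^{16n^2}$ (Theorem 3.3). For odd $n\ge3$, no exponent below $(n^2-1)/8$ works for all $L$ (Example 6.2).
- In RST the answer is affirmative for every $L$ if only properties are deleted (Theorem 4.2). When objects may be deleted as well and $L$ is totally ordered or divisible, it is affirmative exactly when $L$ satisfies a cancellation condition (Theorems 4.5 and 5.3).
- For divisible $L$ this condition says that $1$ is the only element $t$ with $t^k\multimap t^{k+1}=t$ for all $k$. It also decides the question, in both theories, when only $X'$ is assumed finite (Theorem 5.3).

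We know of no earlier treatment of the question for infinite $L$. Its closest relatives are two theorems of Vasconcelos on finitely generated modules over a commutative ring: surjective endomorphisms are always bijective [13], and injective ones are always bijective exactly when every prime ideal is maximal [14]. Theorem 3.3 resembles a bound for the Hausdorff distance in terms of the Gromov–Hausdorff distance. Such bounds hold for sufficiently dense subsets of closed manifolds, but not uniformly for compact metric spaces [1]. Having neither subtraction nor compactness, we use the combinatorics of walks instead.

Section 2 collects the tools. Sections 3 and 4 treat FCA and RST, Section 5 compares them over divisible $L$, and Section 6 gives examples.

## 2. $L$-contexts, reducts and walks

Throughout, $L=(L,*)$ is a complete residuated lattice, i.e., a complete lattice with a commutative monoid operation that distributes over suprema and has the top element $1$ as its unit. We write $ab$ for $a*b$, and $\multimap$ for the implication, so that $ab\le c\iff a\le b\multimap c$.

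Subsets of $L^X$ carry the $L$-order $L^X(\mu,\nu)=\bigwedge_x\mu(x)\multimap\nu(x)$. A map is *$L$-isometric* if it preserves these degrees, and an *isomorphism* is an $L$-isometric bijection.

We treat $L$-subsets as row vectors and $L$-relations as matrices, so that $(\mu g)(y)=\bigvee_x\mu(x)g(x,y)$. The characteristic function of $\{x\}$ is $e_x$. For $X'\subseteq X$ we regard $L^{X'}$ as a subset of $L^X$, extending by $0$. Likewise, a map $X\times X'\to L$ is regarded as a square matrix on $X$.

An *$L$-context* $(X,Y,\varphi)$ consists of sets $X,Y$ and a map $\varphi\colon X\times Y\to L$. For $\mu\in L^X$ and $\lambda\in L^Y$, put
$$\langle\mu,\lambda\rangle=\bigwedge_{x,y}\mu(x)\lambda(y)\multimap\varphi(x,y).$$
Then
$$\Big\langle\bigvee_ia_i\mu_i,\lambda\Big\rangle=\bigwedge_ia_i\multimap\langle\mu_i,\lambda\rangle,\tag{2.1}$$
and similarly in the second variable. The operators of FCA and RST are
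$$\varphi^\uparrow(\mu)(y)=\langle\mu,e_y\rangle,\qquad\varphi^\downarrow(\lambda)(x)=\langle e_x,\lambda\rangle,$$
$$\varphi^\exists(\mu)=\mu\varphi,\qquad\varphi^\forall(\lambda)(x)=\bigwedge_y\varphi(x,y)\multimap\lambda(y).$$
Note that $\langle\mu,\lambda\rangle=L^X(\mu,\varphi^\downarrow\lambda)$. The fixed points of the $L$-closure operators $\varphi^\downarrow\varphi^\uparrow$ and $\varphi^\forall\varphi^\exists$ form $\mathcal M\varphi$ and $\mathcal K\varphi$, respectively.

From now on, $(X',Y',\varphi')$ denotes a subcontext of $(X,Y,\varphi)$. It is *finite* if $X'$ and $Y'$ are finite; the sets $X$ and $Y$ may be infinite. It is a *reduct in FCA*, resp. *in RST*, if
$$\varphi^\downarrow\varphi^\uparrow\colon\mathcal M\varphi'\to\mathcal M\varphi,\qquad\text{resp.}\qquad\varphi^\forall\varphi^\exists\colon\mathcal K\varphi'\to\mathcal K\varphi,$$
is an isomorphism.

**Theorem 2.1.** (See [12, Theorem 4.2.3] and [6, Theorems 3.6 and 4.9].)

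1. *A subcontext is a reduct in FCA if, and only if, $\varphi^\uparrow(L^{X'})=\varphi^\uparrow(L^X)$ and $\varphi^\downarrow(L^{Y'})=\varphi^\downarrow(L^Y)$.*
2. *If it is a reduct in RST, then $\varphi^\exists(L^{X'})=\varphi^\exists(L^X)$.*

Let $|X'|\le n$, where $n\ge1$, and let $g\colon X\times X'\to L$. A *walk* of length $k$ is a sequence $\omega=(x_0,\dots,x_k)$ with $x_0\in X$ and $x_1,\dots,x_k\in X'$. Its *weight* is $g(\omega)=\prod_ig(x_{i-1},x_i)$. Thus $g^k(x,x')$ is the supremum of the weights of the walks of length $k$ from $x$ to $x'$.

A *loop* is a segment $(x_i,\dots,x_j)$ with $i<j$ and $x_i=x_j$. It is *short* if $j-i\le n$, and loops are *disjoint* if they share no step. Deleting a loop preserves the endpoints of a walk. Since $1$ is the top element, it does not decrease the weight. The next lemma uses standard arguments from incline and max-plus matrix theory (cf. [5, 10]).

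**Lemma 2.2.** *Let $N=n!$, and let $r,s,d$ be positive integers.*

1. *Any $rn+1$ initial steps of a walk contain $r$ disjoint short loops. Every sufficiently long walk contains $r$ disjoint occurrences of a single short loop.*
2. *$g^{k+N}\le g^k$ for all sufficiently large $k$.*
3. *By deleting loops, every walk of length at least $s+nd$ can be shortened by a multiple of $d$ lying in $[s,s+nd)$.*

*Proof.* (1) Each block $x_{1+in},\dots,x_{1+(i+1)n}$ repeats a vertex. The second claim follows because there are only finitely many short loops.

(2) A long walk contains $N$ disjoint occurrences of a short loop, say of length $\ell$. Delete $N/\ell$ of them.

(3) While fewer than $s$ steps have been deleted, the current walk has length at least $nd+1$. Two of its vertices at positions $1,1+d,\dots,1+nd$ coincide. So we can delete a loop whose length is a multiple of $d$ and at most $nd$. Repeat until at least $s$ steps are gone. ∎

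We also need a fact on subset sums. Progressions of this kind are studied by Lev [9]; we include a proof of the form that we use.

**Lemma 2.3.** *For any list of $6n$ integers in $[1,n]$, there is a positive integer $d\le n$ such that the subset sums of the list include $n$ consecutive multiples of $d$.*

*Proof.* The list contains at least $5n/2$ disjoint pairs of equal entries. Let $A$ list one entry from each pair. Let $d$ be the largest integer dividing at least $n/2+2n/d$ entries of $A$; it exists, since $d=1$ qualifies and necessarily $d\le n$. Let $B$ list the entries of $A$ divisible by $d$. For a sublist $C$ of $B$, let $D(C)$ be the set of combinations of its entries with coefficients $0,\pm1$.

Starting from the empty list, adjoin entries of $B$ to $C$ one at a time, as long as some entry enlarges $D(C)\cap[-n,n]$. This set is symmetric and consists of multiples of $d$, so at most $n/d$ entries are used. At least $n/2+n/d$ entries remain. Their greatest common divisor is $d$, since a common divisor $d'\ge2d$ would contradict the maximality of $d$.

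Every multiple of $d$ in $[-n,n]$ is therefore a sum of terms $\pm a$, where $a$ ranges over remaining entries, with repetitions allowed. The terms can be ordered so that all partial sums lie in $[-n,n]$: while both signs are available, take a positive term exactly when the current sum is at most $0$. By the stopping rule, each partial sum in turn lies in $D(C)$. Hence $D(C)$ contains all multiples of $d$ in $[-n,n]$.

Adjoining any remaining entry extends this block of multiples by at least two terms. So $D(B)$ contains $n$ consecutive multiples of $d$. Adding the sum of $B$ changes the coefficients to $0,1,2$, and gives subset sums of the original list. ∎

## 3. Abstract isomorphisms in formal concept analysis

For $\varepsilon\in L$, write $a\sim_\varepsilon b$ if $\varepsilon a\le b$ and $\varepsilon b\le a$. This relation is preserved by infima and by the maps $c\multimap-$. Moreover, $a\sim_\varepsilon b\sim_\delta c$ implies $a\sim_{\varepsilon\delta}c$.

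**Definition 3.1.**

1. A map $f\colon\mathcal M\varphi\to\mathcal M\varphi'$ is *$\varepsilon$-isometric* if $L^X(\mu,\nu)\sim_\varepsilon L^{X'}(f\mu,f\nu)$ for all $\mu,\nu\in\mathcal M\varphi$.
2. The subcontext is an *$\varepsilon$-reduct* if every $\mu\in L^X$ admits $\mu'\in L^{X'}$ with $\varphi^\uparrow\mu\sim_\varepsilon\varphi^\uparrow\mu'$ pointwise, and every $\lambda\in L^Y$ admits $\lambda'\in L^{Y'}$ with $\varphi^\downarrow\lambda\sim_\varepsilon\varphi^\downarrow\lambda'$ pointwise.
3. An *$\varepsilon$-pair* consists of $g\colon X\times X'\to L$ and $h\colon Y\times Y'\to L$ such that $\langle\mu g,\lambda h\rangle\sim_\varepsilon\langle\mu,\lambda\rangle$ for all $\mu\in L^X$, $\lambda\in L^Y$.

By Theorem 2.1, the $1$-reducts are the reducts in FCA. By (2.1), it suffices to check (3) for $\mu=e_x$ and $\lambda=e_y$.

**Lemma 3.2.** *An $\varepsilon$-isometric map $\mathcal M\varphi\to\mathcal M\varphi'$ yields an $\varepsilon$-pair. Conversely, an $\varepsilon$-pair yields an $\varepsilon^2$-isometric map.*

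*Proof.* Given an $\varepsilon$-isometric map $f$, define the rows of $g$ and $h$ by
$$e_xg=f(\varphi^\downarrow\varphi^\uparrow e_x),\qquad e_yh=\varphi'^\uparrow f(\varphi^\downarrow e_y).\tag{3.1}$$
Then $\varphi'^\downarrow(e_yh)=f(\varphi^\downarrow e_y)$, and so
$$\langle e_xg,e_yh\rangle=L^{X'}(f\varphi^\downarrow\varphi^\uparrow e_x,f\varphi^\downarrow e_y)\sim_\varepsilon L^X(\varphi^\downarrow\varphi^\uparrow e_x,\varphi^\downarrow e_y)=\langle e_x,e_y\rangle.$$

Conversely, given an $\varepsilon$-pair, put $f\mu=\varphi'^\downarrow\varphi'^\uparrow(\mu g)$. Let $\mu,\nu\in\mathcal M\varphi$. Clearly $L^X(\mu,\nu)\le L^{X'}(f\mu,f\nu)$. With $\lambda=\varphi^\uparrow\nu$ and $\rho=\varphi'^\downarrow(\lambda h)$, we have
$$L^{X'}(f\mu,\rho)=\langle\mu g,\lambda h\rangle\sim_\varepsilon\langle\mu,\lambda\rangle=L^X(\mu,\nu).$$
The case $\mu=\nu$ gives $\varepsilon\le L^{X'}(f\nu,\rho)$. Hence
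$$\varepsilon^2L^{X'}(f\mu,f\nu)\le\varepsilon L^{X'}(f\mu,\rho)\le L^X(\mu,\nu).\qquad∎$$

**Theorem 3.3.** *Let $|X'|,|Y'|\le n$, where $n\ge1$. If there is an $\varepsilon$-isometric map $\mathcal M\varphi\to\mathcal M\varphi'$, then $(X',Y',\varphi')$ is an $\varepsilon^{16n^2}$-reduct.*

*Proof.* Let $(g,h)$ be an $\varepsilon$-pair, and let $K=8n^2$. Iteration gives
$$\langle\mu g^k,\lambda h^k\rangle\sim_{\varepsilon^K}\langle\mu,\lambda\rangle\qquad(0\le k\le K).\tag{3.2}$$
Let $z\colon X\times X'\to L$ be the largest matrix with $zg^K\le g^K$, namely
$$z(x,c)=\bigwedge_{c'\in X'}g^K(c,c')\multimap g^K(x,c').$$
We claim that, for all $x\in X$, $x'\in X'$, $y\in Y$ and $y'\in Y'$,
$$g^K(x,x')\,h^K(y,y')\le\bigvee_{k=0}^K(zg^k)(x,x')\,h^k(y,y').\tag{3.3}$$

Take a walk $\omega=(x_0,\dots,x_K)$ from $x$ to $x'$ and a walk $\omega'$ of length $K$ from $y$ to $y'$. The first $6n^2+1$ steps of $\omega$ contain $6n$ disjoint short loops. Apply Lemma 2.3 to their lengths to obtain $d\le n$. By Lemma 2.2(3), $\omega'$ can be shortened by a multiple $j$ of $d$ with $6n^2+1\le j\le7n^2$. Hence
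$$h(\omega')\le h^{K-j}(y,y').$$

Put $c=x_j$, and let $w$ be the weight of $(x_0,\dots,x_j)$. Deleting suitable subfamilies of the $6n$ loops shows that $w\le g^i(x,c)$ for $n$ consecutive multiples $i$ of $d$ in $[1,j]$. These are all the multiples of $d$ in an interval $[s,s+nd)$, where $s\ge1$ and $s+nd\le j+d\le K$.

By Lemma 2.2(3), every walk of length $K$ starting at $c$ can be shortened by one of these numbers $i$. If that walk ends at $c'$ and has weight $w'$, then
$$ww'\le g^i(x,c)\,g^{K-i}(c,c')\le g^K(x,c').$$
Thus $w\le z(x,c)$, and consequently
$$g(\omega)\le z(x,c)\,g^{K-j}(c,x')\le(zg^{K-j})(x,x').$$
Multiplying the bounds for $g(\omega)$ and $h(\omega')$ and taking the supremum over $\omega,\omega'$ proves (3.3).

Now let $\mu\in L^X$ and $\lambda\in L^Y$. By (3.2) and (3.3),
$$\varepsilon^{2K}\langle\mu z,\lambda\rangle\le\varepsilon^K\bigwedge_{k=0}^K\langle\mu zg^k,\lambda h^k\rangle\le\varepsilon^K\langle\mu g^K,\lambda h^K\rangle\le\langle\mu,\lambda\rangle.$$
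By (3.2) and $zg^K\le g^K$,
$$\varepsilon^{2K}\langle\mu,\lambda\rangle\le\varepsilon^K\langle\mu g^K,\lambda h^K\rangle\le\varepsilon^K\langle\mu zg^K,\lambda h^K\rangle\le\langle\mu z,\lambda\rangle.$$
Taking $\lambda=e_y$, we see that $\mu'=\mu z\in L^{X'}$ is as required. The condition on properties follows by symmetry. ∎

**Theorem 3.4.** *For any complete residuated lattice $L$ and any finite subcontext $(X',Y',\varphi')$ of an $L$-context $(X,Y,\varphi)$, the following statements are equivalent:*

(i) *$(X',Y',\varphi')$ is a reduct in FCA.*

(ii) *$\mathcal M\varphi\cong\mathcal M\varphi'$.*

(iii) *There is an $L$-isometric map $\mathcal M\varphi\to\mathcal M\varphi'$.*

*Proof.* (i)⟹(ii)⟹(iii) is trivial, and (iii)⟹(i) is Theorem 3.3 with $\varepsilon=1$. ∎

**Remark 3.5.** Theorem 3.3 has a converse. For a $\delta$-reduct, the vectors $\mu'$ and $\lambda'$ attached to the $e_x$ and $e_y$ are the rows of a $\delta^2$-pair. So a $\delta^4$-isometric map $\mathcal M\varphi\to\mathcal M\varphi'$ exists by Lemma 3.2.

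For RST we must allow $Y'$ to be infinite. The following criterion remains available.

**Lemma 3.6.** *Let $|X'|\le n$ and $N=n!$, and let $(g,h)$ be a $1$-pair. Then*
$$\langle\mu,\lambda h^N\rangle\le\langle\mu,\lambda\rangle\le\langle\mu g^N,\lambda\rangle$$
*for all $\mu,\lambda$. If either inequality is an equality for all $\mu,\lambda$, then the subcontext is a reduct in FCA.*

*Proof.* For large $k$, Lemma 2.2(2) gives
$$\langle\mu,\lambda\rangle=\langle\mu g^k,\lambda h^k\rangle\le\langle\mu g^{k+N},\lambda h^k\rangle=\langle\mu g^N,\lambda\rangle.$$
Substituting $\lambda h^N$ for $\lambda$ turns the second inequality into the first. Substituting $\mu g^N$ for $\mu$ turns the first into the second. So if one is always an equality, both are. In that case $\varphi^\uparrow\mu=\varphi^\uparrow(\mu g^N)$ and $\varphi^\downarrow\lambda=\varphi^\downarrow(\lambda h^N)$, and Theorem 2.1 applies. ∎

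**Proposition 3.7.** *If $X'=X$ is finite and $\mathcal M\varphi\cong\mathcal M\varphi'$, then $(X,Y',\varphi')$ is a reduct in FCA.*

*Proof.* Let $f\colon\mathcal M\varphi\to\mathcal M\varphi'$ be an isomorphism, and let $(g,h)$ be the $1$-pair (3.1). Define a square matrix $b$ on $X$ by $e_xb=f^{-1}(\varphi'^\downarrow\varphi'^\uparrow e_x)$. Then
$$\langle e_xb,e_y\rangle=L^X(e_xb,\varphi^\downarrow e_y)=L^X(\varphi'^\downarrow\varphi'^\uparrow e_x,\varphi'^\downarrow(e_yh))=\langle e_x,e_yh\rangle.$$
So $\langle\mu b,\lambda\rangle=\langle\mu,\lambda h\rangle$ for all $\mu,\lambda$. Applying Lemma 2.2(2) to $b$, for large $k$ we obtain
$$\langle\mu,\lambda\rangle=\langle\mu g^kb^k,\lambda\rangle\le\langle\mu g^kb^{k+N},\lambda\rangle=\langle\mu g^k,\lambda h^{k+N}\rangle=\langle\mu,\lambda h^N\rangle.$$
Now apply Lemma 3.6. ∎

## 4. Abstract isomorphisms in rough set theory

It is known that RST can be expressed in FCA by enlarging the set of properties (cf. [3]). We need this in the following form.

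**Lemma 4.1.** *Let $C\subseteq L$ satisfy*
$$a=\bigwedge_{c\in C}\big((a\multimap c)\multimap c\big)\quad\text{for all }a\in L,\tag{4.1}$$
*as $C=L$ always does. Define $\hat\varphi\colon X\times(Y\times C)\to L$ by $\hat\varphi(x,(y,c))=\varphi(x,y)\multimap c$, and let $\hat\varphi'$ be its restriction to $X'\times(Y'\times C)$. Then $\mathcal K\varphi=\mathcal M\hat\varphi$ and $\mathcal K\varphi'=\mathcal M\hat\varphi'$. Moreover, $\varphi'$ is a reduct of $\varphi$ in RST if, and only if, $\hat\varphi'$ is a reduct of $\hat\varphi$ in FCA.*

*Proof.* We have $\hat\varphi^\uparrow(\mu)(y,c)=(\mu\varphi)(y)\multimap c$. Hence
$$\hat\varphi^\downarrow\hat\varphi^\uparrow(\mu)(x)=\bigwedge_y\Big(\varphi(x,y)\multimap\bigwedge_{c\in C}\big(((\mu\varphi)(y)\multimap c)\multimap c\big)\Big)=\varphi^\forall\varphi^\exists(\mu)(x).$$
The same holds for $\varphi'$, so the concept $L$-lattices and the comparison maps coincide. ∎

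**Theorem 4.2.** *Suppose that $\mathcal K\varphi\cong\mathcal K\varphi'$. Then $(X',Y',\varphi')$ is a reduct in RST in each of the following cases:*

1. *$X'=X$ is finite.*
2. *The subcontext is finite, and some finite $C\subseteq L$ satisfies (4.1). Under the law of double negation one may take $C=\{0\}$.*

*Proof.* Combine Lemma 4.1 with Proposition 3.7 and Theorem 3.4, respectively. ∎

We now isolate the obstruction in Example 1.1. The map $\varphi^\exists$ is an isomorphism from $\mathcal K\varphi$ onto the *row space* $\{\mu\varphi\mid\mu\in L^X\}\subseteq L^Y$. Since $d\le L^Y(u,v)\iff du\le v$, any order isomorphism between row spaces that commutes with scalar multiplication is $L$-isometric.

**Definition 4.3.** An element $a\in L$ is *cancellable on* $u\in L^Y$ if
$$abu\le acu\implies bu\le cu\qquad\text{for all }b,c\in L.$$
We say that $L$ has *trivial cancellation* if $au=u$ whenever $Y$ is finite and $a$ is cancellable on $u\in L^Y$.

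**Proposition 4.4.** *If $L$ does not have trivial cancellation, then some finite $L$-context with two objects has a subcontext that satisfies $\mathcal K\varphi\cong\mathcal K\varphi'$ but is not a reduct in RST.*

*Proof.* Let $a$ be cancellable on $u\in L^Y$, with $Y$ finite and $au\ne u$. Take the context with rows $u$ and $au$, and delete the first row. The two row spaces are $Lu$ and $Lau$, and multiplication by $a$ is an isomorphism between them. Every element of $Lau$ is at most $au<u$. So $u\notin Lau$, and Theorem 2.1(2) applies. ∎

**Theorem 4.5.** *For a totally ordered complete residuated lattice $L$, the following statements are equivalent:*

(i) *For every $L$-context, every finite subcontext with $\mathcal K\varphi\cong\mathcal K\varphi'$ is a reduct in RST.*

(ii) *$L$ has trivial cancellation.*

*Proof.* (i)⟹(ii): This is Proposition 4.4.

(ii)⟹(i): Take $C=L$ in Lemma 4.1, and let $(g,h)$ be a $1$-pair for $\hat\varphi$ and $\hat\varphi'$. Let $|X'|\le n$ and $N=n!$, and let $\psi$ be the restriction of $\varphi$ to $X\times Y'$. We first note that
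$$\mu g\psi\le\nu g\psi\implies\mu\varphi\le\nu\varphi.\tag{4.2}$$
Indeed, for the pairing of $\hat\varphi$, the hypothesis gives $\langle\nu g,\lambda h\rangle\le\langle\mu g,\lambda h\rangle$. Thus $\langle\nu,\lambda\rangle\le\langle\mu,\lambda\rangle$ for all $\lambda$, and we may take $\lambda=e_{(y,c)}$ with $c=(\nu\varphi)(y)$.

Call $\mu\in L^X$ *periodic* if $\mu g^{k+N}\psi=\mu g^k\psi$ for all $k\ge0$. By (4.2), it suffices that this holds for infinitely many $k$. Periodic vectors are closed under suprema, scalar multiples and $\mu\mapsto\mu g$. Put
$$B=\{x\in X'\mid e_x\text{ is not periodic}\}.$$
If $B$ is empty, then every $\mu g$ is periodic. So $\mu g^N\varphi=\mu\varphi$ by (4.2), and Lemmas 3.6 and 4.1 finish the proof. Suppose, for a contradiction, that $B\ne\varnothing$.

Among the finitely many closed walks $\gamma$ in $B$ of length $\ell\in[1,n]$, choose one that maximizes $a=g(\gamma)^{N/\ell}$. Let $x$ be its initial vertex. Write
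$$e_xg^{kN}=\xi_k\vee\eta_k,$$
where $\xi_k$ collects the weights of the walks that stay in $B$, and $\eta_k$ those of the other walks. For all large $k$ the following hold.

- $\xi_{k+1}=a\xi_k$. For "$\ge$", prefix a walk with $N/\ell$ rounds of $\gamma$. For "$\le$", delete $N/\ell'$ occurrences of a short loop of length $\ell'$, and use the maximality of $a$.
- $\eta_{k+1}\le\eta_k$. Delete loops in the same way, leaving at least one occurrence, so that the set of visited vertices is unchanged.

Sorting walks by their first exit from $B$ shows that $\eta_k$ is a supremum of multiples of vectors $e_{x'}g^i$ with $x'\in X'\setminus B$. So $\eta_k$ is periodic. Since $\eta_kg^N\le\eta_{k+1}\le\eta_k$, the vector $v=\eta_k\psi$ is independent of $k$ for large $k$. Fix a large $k$, and put $u=\xi_k\psi$, $\zeta=e_xg^{kN}$ and $\eta=\eta_k$. Then
$$\zeta g^{jN}\psi=a^ju\vee v\quad\text{and}\quad\eta g^{jN}\psi=v\qquad(j\ge0).\tag{4.3}$$

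Let $Y_1=\{y\in Y'\mid a^ju(y)>v(y)\text{ for all }j\}$. As $Y'$ is finite and $L$ is totally ordered, by increasing $k$ we may assume that $u\le v$ outside $Y_1$.

We show that $a$ is cancellable on the restriction of $u$ to $Y_1$. Suppose that $abu\le acu$ on $Y_1$. Then, on all of $Y'$,
$$b(au\vee v)\le c(au\vee v)\vee bv.$$
By (4.3), this says that $(b\zeta)g^N\psi\le(c\zeta\vee b\eta)g^N\psi$. Applying (4.2) $N$ times gives
$$b(u\vee v)\le c(u\vee v)\vee bv.$$
On $Y_1$ we have $v\le au$, so there $bu\le cu\vee abu\le cu\vee acu=cu$, as required.

By (ii), $au=u$ on $Y_1$. Thus $a^ju\vee v$ does not depend on $j$, and $e_x$ is periodic by (4.3). This contradicts $x\in B$. ∎

## 5. Divisible residuated lattices: Formal concept analysis vs. rough set theory

Recall that $L$ is *divisible* if $a\wedge b=a(a\multimap b)$ for all $a,b\in L$. Frames, complete BL-algebras and Lawvere's $([0,\infty],+)$ are divisible.

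For divisible $L$, the algebra $(L,*,\multimap,1)$ is a *hoop* [4]. Hoops form a variety, and their congruences correspond to filters, i.e., upward closed submonoids. Their homomorphisms preserve finite meets, though not necessarily infinite meets or joins.

**Theorem 5.1.** (See [4, Theorem 2.9].) *Every subdirectly irreducible hoop $H$ is an ordinal sum $F\oplus S$, where $S$ is a nontrivial totally ordered Wajsberg hoop. Explicitly:*

- *$F$ and $S$ are subhoops with $F\cup S=H$ and $F\cap S=\{1\}$;*
- *$a<b$ and $ab=b\multimap a=a$ for all $a\in F\setminus\{1\}$, $b\in S$;*
- *$(a\multimap b)\multimap b=\max\{a,b\}$ for all $a,b\in S$.*

We use the same symbol for an element of $L$ and its image in a quotient.

**Lemma 5.2.** *Let $L$ be divisible and $p\not\le q$ in $L$. Then some quotient hoop $H$ of $L$ has a totally ordered, upward closed subhoop $S$ such that, in $H$:*

1. *$p,q\in S$ and $q<p$;*
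2. *if $a\multimap b\in S\setminus\{1\}$, then $a,b\in S$;*
3. *if $a,b\in S$ and $ab$ is not the least element of $S$, then $a\multimap ab=b$.*

*Proof.* Factor $L$ by a filter maximal among those omitting $p\multimap q$. Every nontrivial filter of the quotient $H$ contains $p\multimap q\ne1$. So $H$ is subdirectly irreducible, and $H=F\oplus S$ as in Theorem 5.1. As $S$ is a nontrivial filter, $p\multimap q\in S\setminus\{1\}$.

If $b\notin S$, then $a\multimap b\in F$. If $b\in S$ and $a\notin S$, then $a\multimap b=1$. This proves (2), and (1) follows.

For (3), take $c\in S$ with $c<ab$. Then $a\multimap c<b$ and $ab=(ab\multimap c)\multimap c$. Therefore
$$a\multimap ab=\big(b\multimap(a\multimap c)\big)\multimap(a\multimap c)=b.\qquad∎$$

**Theorem 5.3.** *For a divisible complete residuated lattice $L$, the following statements are equivalent, where (i)–(iii) range over all $L$-contexts:*

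(i) *Every subcontext with $X'$ finite and $\mathcal M\varphi\cong\mathcal M\varphi'$ is a reduct in FCA.*

(ii) *Every subcontext with $X'$ finite and $\mathcal K\varphi\cong\mathcal K\varphi'$ is a reduct in RST.*

(iii) *Every finite subcontext with $\mathcal K\varphi\cong\mathcal K\varphi'$ is a reduct in RST.*

(iv) *$L$ has trivial cancellation.*

(v) *If $t\in L$ satisfies $t^k\multimap t^{k+1}=t$ for all $k\ge0$, then $t=1$.*

*Proof.* (i)⟹(ii) follows from Lemma 4.1, (ii)⟹(iii) is trivial, and (iii)⟹(iv) is Proposition 4.4.

(iv)⟹(v): Let $t^k\multimap t^{k+1}=t$ for all $k$. It suffices to show that $t$ is cancellable on the one-entry vector $t$, for then $t^2=t$ and $t=t\multimap t^2=1$. So let $p,q\le t$ with $tp\le tq$; we prove that $p\le q$. Put
$$\sigma_k=t^k\multimap tq\quad\text{and}\quad\sigma=\bigvee_{k\ge1}\sigma_k.$$

First, $\sigma p\le q$. Otherwise $\sigma_kp\not\le q$ for some $k$, and Lemma 5.2 gives a quotient in which
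$$q<\sigma_kp\le p\le t,$$
with all these elements in $S$. There $t\multimap tq\ge p>q$, so $tq$ is the least element of $S$. Hence $\sigma_k\le t^k\multimap t^{k+1}=t$. This gives $\sigma_kp\le tp\le tq\le q$, a contradiction.

Second, $t\wedge\sigma=t\sigma$, because divisibility gives
$$t\wedge\sigma=\bigvee_k\sigma_k(\sigma\multimap t)\le\bigvee_k(t\wedge\sigma_k)=\bigvee_kt\sigma_{k+1}\le t\sigma.$$

Now suppose that $p\not\le q$, and pass to a quotient given by Lemma 5.2. Since $p\le t$ and $p\le\sigma_1$, we have
$$q<p\le t\sigma=\min\{t,\sigma\}$$
in $S$. So $t\sigma$ is not the least element of $S$. If $t\sigma=t$, then $\sigma=t\multimap t\sigma=1$, and $p=\sigma p\le q$. If $t\sigma=\sigma$, then $t=\sigma\multimap t\sigma=1$, and $p=tp\le tq=q$. Both cases contradict $q<p$.

(v)⟹(i): Let $(g,h)$ be a $1$-pair, $|X'|\le n$ and $N=n!$. Fix $\lambda\in L^Y$ and $x\in X$, and put $w_j=\varphi^\downarrow(\lambda h^j)$. Since $w_j(x)=\langle e_xg^k,\lambda h^{j+k}\rangle$, we have
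$$w_j(x)=\bigwedge_\omega g(\omega)\multimap w_{j+k}(x_\omega),\tag{5.1}$$
where $\omega$ ranges over the finitely many walks of length $k$ from $x$, and $x_\omega$ is the endpoint of $\omega$. By Lemma 3.6 and (2.1), it suffices to prove that
$$t=w_0(x)\multimap w_N(x)$$
equals $1$.

Suppose not. By (v), $t^r\multimap t^{r+1}\not\le t$ for some $r$. Pass to a quotient given by Lemma 5.2; all remaining computations take place there. We have $t\in S\setminus\{1\}$. By Lemma 5.2(3), $t^{r+1}$ is the least element of $S$. By Lemma 5.2(2), $w_N(x)\in S$, and $w_N(x)\ne1$ because $t\ne1$.

Choose $k$ so large that every walk of length $k$ contains $(r+1)N$ disjoint occurrences of a short loop. The meet in (5.1) is finite, and $S$ is an upward closed chain. So some walk $\omega$ of length $k$ from $x$ satisfies
$$w_N(x)=g(\omega)\multimap w_{N+k}(x_\omega).\tag{5.2}$$
In particular, $w_{N+k}(x_\omega)\in S$ by Lemma 5.2(2).

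Let $\gamma$ be the repeated loop of $\omega$, let $\ell$ be its length, and put $a=g(\gamma)^{N/\ell}$. Inserting $N/\ell$ further copies of $\gamma$ gives a walk of length $k+N$ and weight $a\,g(\omega)$. Hence, by (5.1) and (5.2),
$$w_0(x)\le a\,g(\omega)\multimap w_{N+k}(x_\omega)=a\multimap w_N(x),$$
which means that $a\le t$. Consequently,
$$g(\omega)\le a^{r+1}\le t^{r+1}\le w_{N+k}(x_\omega).$$
By (5.2), $w_N(x)=1$, a contradiction. ∎

**Remark 5.4.** The element $\bigvee_k(t^k\multimap t^{k+1})$ is the analogue of the Ratliff–Rush closure of an ideal [11]. Condition (v) says that $1$ is the only element fixed by this operation.

## 6. Examples

We first apply Theorem 5.3 to the usual structures of truth values.

**Example 6.1.**

1. Every frame satisfies the conditions of Theorem 5.3, since $t\multimap t^2=1$. So does every complete MV-algebra, by Theorem 4.2(2).
2. Lawvere's $([0,\infty],+)$ violates (v) at every $t\in(0,\infty)$.
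3. A continuous t-norm is an ordinal sum of Łukasiewicz and product components [7]. If $t$ is idempotent or lies in a Łukasiewicz component, then $t^k=t^{k+1}$ for some $k$, so $t^k\multimap t^{k+1}=1$. If $t$ is interior to a product component, then $t^k\multimap t^{k+1}=t$ for all $k$. Hence the conditions of Theorem 5.3 hold exactly when there is no product component.

The next example shows that the exponent in Theorem 3.3 must grow quadratically.

**Example 6.2.** Let $L$ consist of the upward closed subsets of $\mathbb N^2$, where $0\in\mathbb N$, ordered by inclusion and multiplied by elementwise addition. Let $\alpha$ and $\beta$ be generated by $(1,0)$ and $(0,1)$, respectively. Note that $a\multimap0=0$ for every $a\ne0$.

Let $n=2p+1$ with $p\ge1$, and let $q=p+1$. For $s\in\mathbb Z_{pq}$, put
$$t_s=\{(i,j)\in\mathbb N^2\mid i\ge|r|\text{ and }j\ge r+1\text{ for some integer }r\equiv s\ (\mathrm{mod}\ pq)\}.$$
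Replacing $r$ by $r\pm1$ shows that $t_s\sim_\alpha(\beta\multimap t_{s+1})$. Moreover, $\beta\multimap t_0=1$, while $\alpha^m\le t_0$ holds only for $m\ge pq$.

Take objects $x_i,x_i'$ $(i\in\mathbb Z_p)$, and properties $y_j$ $(j\in\mathbb Z_q)$ and $z_j$ $(j\in\mathbb Z_p)$. Define:

- $\varphi(x_i,y_j)=t_s$, where $s\equiv i\pmod p$ and $s\equiv j\pmod q$;
- $\varphi(x_i,z_j)=0$ if $i=j$, and $\varphi(x_i,z_j)=1$ otherwise;
- $\varphi(x_i',-)=\beta\multimap\varphi(x_i,-)$.

Let $X'=\{x_i'\mid i\in\mathbb Z_p\}$ and $Y'=Y$, so that $|X'|,|Y'|\le n$. The matrices whose nonzero entries are
$$g(x_i,x'_{i+1})=1,\qquad g(x_i',x'_{i+1})=\beta,\qquad h(y_j,y_{j+1})=h(z_j,z_{j+1})=1$$
form an $\alpha$-pair. By Lemma 3.2, there is an $\varepsilon$-isometric map $\mathcal M\varphi\to\mathcal M\varphi'$ with $\varepsilon=\alpha^2$.

Suppose that the subcontext is an $\varepsilon^k$-reduct, and choose $\mu'\in L^{X'}$ with $\varphi^\uparrow\mu'\sim_{\varepsilon^k}\varphi(x_0,-)$. For $j\ne0$, evaluation at $z_j$ gives $\varepsilon^k\le\mu'(x_j')\multimap0$, which forces $\mu'(x_j')=0$. Hence
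$$\varphi^\uparrow(\mu')(y_0)=\mu'(x_0')\multimap(\beta\multimap t_0)=1.$$
Thus $\alpha^{2k}\le t_0$, and $k\ge pq/2=(n^2-1)/8$.

Finally, we show that the hypotheses on $L$ in Theorems 5.3 and 4.5 cannot be omitted. Write $k\ominus i=\max\{k-i,0\}$, with $\infty\ominus i=\infty$.

**Example 6.3.** Let $L_0$ be the chain
$$s_0<s_1<\dots<s_\infty<\dots<t^2<t<t^0=1,$$
with $t^it^j=t^{i+j}$, $t^is_k=s_{k\ominus i}$ and $s_ks_l=s_0$. Negation interchanges $t^k$ and $s_k$ and fixes $s_\infty$, so the law of double negation holds. By Theorem 4.2(2), $L_0$ satisfies statement (iii) of Theorem 5.3. However, $t$ violates statement (v).

**Example 6.4.** Let $M$ consist of a chain $r_0<r_1<\dots<r_\infty$ and, above it, the symbols $[i,j]$ with $i\in\mathbb N$ and $i\le j\le\infty$. Order these symbols by
$$[i,j]\le[i',j']\iff i\ge i'\text{ and }j\ge j'.$$
Let $L$ be obtained by placing $L_0$ above $M$. Extend the multiplication of $L_0$ commutatively by
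$$t^k[i,j]=[i+k,j+k],\qquad s_k[i,j]=r_{k\ominus i},\qquad t^ir_k=r_{k\ominus i},\qquad s_kr_l=r_0,$$
and $mm'=r_0$ for all $m,m'\in M$. These formulas give an action of $L_0$ on the complete lattice $M$ that preserves suprema in each variable. It follows that $L$ is a complete residuated lattice with bottom element $r_0$.

*$L$ has trivial cancellation.* Let $a\ne1$ be cancellable on a finite vector $u$. It suffices to find $k$ with $a^{k+1}u=a^ku$, since we can then cancel $a^k$. If $a\le s_\infty$, then $a^3=a^2$. Otherwise $a$ is a positive power of $t$, and $a^ks_k=a^ks_0$ gives $s_ku=s_0u$ for all finite $k$. So every entry of $u$ has the form $s_l$ or $r_l$, and the sequence $a^ku$ is eventually constant.

*An abstract isomorphism does not suffice in RST.* Take one property and three objects with values $[0,0]$, $[0,1]$ and $[0,\infty]$, and delete the first object. The row spaces of the context and the subcontext are
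$$M\quad\text{and}\quad M\setminus\{[i,i]\mid i\in\mathbb N\}.$$
The map $[i,j]\mapsto[i,j+1]$, $r_k\mapsto r_k$ is an order isomorphism between them that commutes with scalars. So $\mathcal K\varphi\cong\mathcal K\varphi'$. By Theorem 2.1(2), the subcontext is not a reduct in RST.

## 7. Conclusions and future work

For finite subcontexts, the comparison maps of [6, 12] may be replaced by an arbitrary isomorphism of concept $L$-lattices in FCA, whatever $L$ is. In RST this fails for the product t-norm already with two objects. Over totally ordered or divisible $L$, every failure is witnessed by a context with two objects.

Two problems are not settled here:

- Characterize the complete residuated lattices, neither totally ordered nor divisible, for which an abstract isomorphism suffices for finite subcontexts in RST. Trivial cancellation is necessary by Proposition 4.4, but not sufficient by Example 6.4.
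- Determine the best exponent in Theorem 3.3 for particular $L$, such as the Łukasiewicz t-norm. The quadratic lower bound of Example 6.2 uses a lattice that is not totally ordered.
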